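\documentclass[1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\begin{frontmatter}
\title{Non-intrusive combination of nonconvex models\\ at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid models of dynamical systems are often trained by calling two existing
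learners on each other's residuals. Wu, Chamoin and Li proved that $n$ sweeps
leave an error of at most $c^{2n-1}$ when both hypothesis classes are linear
subspaces meeting at an angle with cosine $c$. For nonlinear classes the same
iteration can stall at its starting point. We remove the linearity assumption for
every $c<1$. The classes may be arbitrary sets admitting nearest points, and $c$
need only bound a one-sided angle between their convex hulls at the solution. For
a target that is the sum of one model from each class, we determine the minimax
relative error of deterministic non-intrusive methods up to absolute constants. It
is $\min\{1,c^{2n-1}/\sqrt{1-c^2}\}$ after $2n$ calls. If one class is linear, it
is $\min\{1,(c^2/(2-c^2))^n/\sqrt{1-c^2}\}$ after $n$ calls to the other learner.
One explicit algorithm attains both bounds and is stable under misspecification.
The same exponential rates are attainable without knowing $c$. When there is no
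positive angle, uniqueness of the decomposition in the closed convex hulls still
suffices for convergence.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A dynamical system is often modelled as a sum of two parts, for example a linear
diffusion term and a neural network for an unknown reaction. Each part may come
with its own training code, and it is attractive to fit the sum without opening
either code. Wu, Chamoin and Li~\cite{wcl} call this \emph{non-intrusive model
combination}. They regard the two learners as projections $P_\cG$ and $P_\cH$ and
let each in turn fit the residual of the other. Their main theorem states that,
for closed subspaces $\cG,\cH$ and a target with $\|F\|=1$,
\begin{equation}\label{eq:source}
\|F^n-P_{\cG+\cH}(F)\|\le c(\cG,\cH)^{2n-1},
\end{equation}
where $c(\cG,\cH)$ is the cosine of the Friedrichs angle. This rests on the
classical theory of alternating projections~\cite{vn,aronszajn,kw}. Several of
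their experiments use neural networks, to which \eqref{eq:source} does not apply.

Related work has developed in two directions. The first keeps linearity and
improves the rate. Relaxing one projection lowers the factor per sweep from $c^2$
to $c^2/(2-c^2)$~\cite{bbnpw}. Over-relaxation and polynomial acceleration reach
$(1-s)/(1+s)$, where $s=\sqrt{1-c^2}$~\cite{kja,fg,bellocruz,zhengchen}. Han et
al.~\cite{han} have recently found the exact minimax residual for two affine
subspaces, so the linear problem is well understood.

The second direction allows nonconvex sets. Alternating projections converge
linearly near a transversal intersection~\cite{llm,dil}, but this guarantee is
local. Hegde and Baraniuk~\cite{hb} obtain global convergence when the cosines
between secants of the two sets are below $1/11$. The closest result to ours that
we know is due to Garber and Wolf~\cite[Theorem~3]{gw}, who study a fully
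corrective Frank--Wolfe method that queries the nearest vertex of a polytope. When
the minimizer is a vertex, their bound on the objective gap decays by the factor
$\exp(-1/(16\kappa))$ per iteration, with $\kappa$ the condition number. This
applies to two classes that are vertex sets of polytopes whose spans meet at cosine
$c$. Then $\kappa=(1+c)/(1-c)$, and the resulting factor per sweep for the error
exceeds $0.96$ for every $c$.

In this paper we find the optimal rate for arbitrary classes.
\begin{enumerate}[label=(\arabic*)]
\item The bound \eqref{eq:source} holds for arbitrary classes and every $c<1$, up
to a factor $16/s$, for a modified iteration. The hypotheses are automatic for
subspaces. They also allow the two classes to have the same span, in which case
the joint least-squares problem is singular.
\item If one class is linear, as in a hybrid of linear regression and a neural
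network, the factor per sweep improves from $c^2$ to $c^2/(2-c^2)$.
\item Both bounds, including the factor $1/s$, are optimal up to absolute
constants among all deterministic methods, for every angle and budget. In
particular, polynomial acceleration does not extend to arbitrary classes.
\item The two exponential rates can be reached without knowing $c$, and
convergence alone needs no positive angle.
\end{enumerate}
The idea of fitting an amplified residual and averaging the answers is not ours. It
appears in relaxed greedy approximation~\cite{jones,barron} and in~\cite{gw}. Our
angle is a quantitative form of the cone condition used in convex
demixing~\cite{mt}, and the lower bound uses the resisting oracle technique
of~\cite{ny}. The new ingredients are an interlaced weighting with a quadratic
potential that loses nothing in the exponent, and a family of finite classes on
which that exponent is attained.

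Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:meth} gives the
algorithms and the theorems, Section~\ref{sec:ex} gives examples and limitations,
and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Problem formulation}\label{sec:prob}

\subsection{Learners as nearest-point maps}
Consider a system $x_{k+1}=F(x_k)$ on a state set $X$, where $F$ belongs to a real
Hilbert space $\cF$ of functions. Following~\cite{wcl}, we identify least-squares
training in a class $\cG\subset\cF$ with a map
\[
P_\cG(f)\in\operatorname*{argmin}_{g\in\cG}\|f-g\|,\qquad f\in\cF .
\]
For a nonconvex class this map is nonlinear and may be discontinuous. Our upper
bounds hold however ties are broken.

\subsection{An example: diffusion with a learned reaction}\label{sec:rd}
For a discretized reaction-diffusion equation, \cite{wcl} takes $\cG$ to be the
multiples of $u_{j-1}-2u_j+u_{j+1}$ and $\cH$ to be a family of networks with the
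single input $u_j$. The class $\cH$ is nonconvex. Nevertheless it keeps a positive
angle from $\cG$, because no function of $u_j$ can reproduce the dependence on the
neighbouring values. We compute a bound in Section~\ref{sec:ex}.

\subsection{The general problem}
An \emph{instance} consists of $F$, two classes $\cG,\cH$ and their learners. A
\emph{non-intrusive method} receives $F$, calls the learners at adaptively chosen
elements of $\cF$, and returns a pair $(\hat g,\hat h)\in\cG\times\cH$. We write
$\hat F=\hat g+\hat h$. The output must be one model from each class, so an
ensemble is not allowed. We consider two settings.
\begin{itemize}
\item[(A)] Both classes are arbitrary. The budget $N$ counts all calls.
\item[(B)] $\cG$ is a closed subspace and $\cH$ is arbitrary. The budget $N$ counts
calls to $P_\cH$.
\end{itemize}
Let $\cZ$ be the closed span of $\cG\cup\cH$ and put $F^\star=P_\cZ(F)$. Since
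\begin{equation}\label{eq:pyth}
\|F-\hat F\|^2=\|F-F^\star\|^2+\|F^\star-\hat F\|^2,
\end{equation}
we measure the error by $\|F^\star-\hat F\|$. If $F^\star\in\cG+\cH$, then
$F^\star$ is the best combined model $P_{\cG+\cH}(F)$.

\section{Methodology}\label{sec:meth}

\subsection{Failure of plain alternation}\label{sec:fail}
Take unit vectors $a,b$ with $\ip ab=-c$, and let $\cG=\{0,a\}$, $\cH=\{0,b\}$ and
$F=a+b$. If $c>1/2$, then $\ip Fa=\ip Fb=1-c<1/2$. Both learners return $0$, and
the iteration of~\cite{wcl} never moves, although $F\in\cG+\cH$.

Making one class linear does not cure this. If $\cG=\mathbb Ra$ and
$c>1/\sqrt2$, then $\ip{F-P_\cG(F)}{b}=1-c^2<1/2$, so the second learner again
returns $0$ forever. The algorithm itself has to change.

\subsection{Two averaged combination algorithms}
Algorithm~\ref{alg:acc} has no parameters. It trains both learners on the
accumulated residual, and is a form of Uzawa's dual ascent~\cite{ahu}.

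\begin{algorithm}[ht]
\caption{Combination by accumulated residuals}\label{alg:acc}
\begin{algorithmic}
\Require $F$, learners $P_\cG,P_\cH$, number of sweeps $n$
\State $f_0\gets0$
\For{$k=0,\dots,n-1$}
\State $g_k\gets P_\cG(f_k)$,\quad $h_k\gets P_\cH(f_k)$,\quad
$f_{k+1}\gets f_k+\frac14(F-g_k-h_k)$
\EndFor
\State $\hat h\gets P_\cH\big(F-\frac1n\sum_{k<n}g_k\big)$,\quad
$\hat g\gets P_\cG(F-\hat h)$
\end{algorithmic}
\end{algorithm}

Our main method is Algorithm~\ref{alg:main}. It takes a parameter $c\in(0,1)$. Put
$s=\sqrt{1-c^2}$ and define $\sigma$, $\omega$, $\nu$, an affine map $R$ and
classes $S_k$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Setting (A) & Setting (B)\\ \hline
$\sigma$ & $c$ & $c^2/(2-c^2)$\\
$\omega$ & $1$ & $1+\sigma$\\
$\nu$ & $N-1$ & $N$\\
$R(z)$ & $F-z$ & $z+\omega(I-P_\cG)(F-z)$\\
$S_k$ & $\cH$ for odd $k$, $\cG$ for even $k$ & $\cH$\\ \hline
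\end{tabular}
\end{center}
In both settings
\begin{equation}\label{eq:par}
\frac{\omega}{\sqrt{1-\sigma^2}}=\frac1s,\qquad \frac{s^2}{2}\le1-\sigma\le2s^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Combination by interlaced averages}\label{alg:main}
\begin{algorithmic}
\Require $F$, learners $P_\cG,P_\cH$, parameter $c$, budget $N$ with $\nu\ge1$
\State $K\gets\nu-1$,\quad $\ell\gets\lfloor1/(1-\sigma^2)\rfloor$,\quad
$\mathcal I\gets\{K-2i:0\le i<\ell\}$,\quad $\tilde z\gets0$
\If{$K\ge2\ell-1$}
\State $z_{-1}\gets0$,\quad $z_0\gets0$,\quad $w_{-1}\gets\sigma$,\quad $w_0\gets1$
\For{$k=1,\dots,K$}
\State $d_k\gets w_{k-1}-\sigma w_{k-2}$
\State $f_k\gets\big(w_{k-1}R(z_{k-1})-\sigma w_{k-2}z_{k-2}\big)/d_k$,\quad
$y_k\gets P_{S_k}(f_k)$
\State $t_k\gets d_k/\sigma$ if $k\notin\mathcal I$ (full step), and
$t_k\gets d_k/(2\sigma)$ otherwise (half step)
\State $w_k\gets w_{k-2}+t_k$,\quad $z_k\gets(w_{k-2}z_{k-2}+t_ky_k)/w_k$
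\EndFor
\State $\tilde z\gets\frac1\ell\sum_{k\in\mathcal I}y_k$
\EndIf
\State $y\gets P_{S_{K+1}}(R(\tilde z))$, and $y'\gets$ the fit of $F-y$ by the
other learner
\State Return the pair formed by $y,y'$ if $\|F-y-y'\|\le\|F\|$, and $(0,0)$
otherwise
\end{algorithmic}
\end{algorithm}

The algorithm respects the budget $N$, and in setting (B) it calls $P_\cG$ at most
$N+1$ times. It needs to store only a bounded number of vectors. In setting (A),
before the first half step, the recursion reads
\[
y_k=P_{S_k}\Big(z_{k-2}+\frac{F-z_{k-1}-z_{k-2}}{1-c^2}\Big),\qquad
z_k=c^2z_{k-2}+(1-c^2)y_k .
\]
For subspaces the amplification and the averaging cancel. What remains is
$z_k=P_{S_k}(F-z_{k-1})$, the iteration of~\cite{wcl}. The half steps at the end
serve to turn the averages into single models without losing a further power
of $s$.

\subsection{Convergence analysis}

\begin{assumption}\label{ass}\quad
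\begin{enumerate}[label=(\arabic*)]
\item $\cG$ and $\cH$ contain $0$, and every $f\in\cF$ has a nearest point in each
of them.
\item $\cW$ is a closed subspace, possibly $\{0\}$, with $\cG+\cW=\cG$ and
$\cH+\cW=\cH$. We write $\Pi$ for the orthogonal projection onto
$\cZ\cap\cW^\perp$.
\item $(g^*,h^*)\in\cG\times\cH$ is a reference pair, and
$\delta=\|F^\star-g^*-h^*\|$.
\end{enumerate}
\end{assumption}

The only real restriction here is the existence of nearest points. Any known pair
of models can be translated to the origin, and (2) and (3) fix notation. The space
$\cW$ holds features shared by both classes, such as an intercept. The algorithms
use neither $\cW$ nor the reference pair. For closed subspaces we take
$\cW=\cG\cap\cH$, and we can take $\delta=0$ whenever $P_{\cG+\cH}(F)$ exists.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{ass} hold with $\delta=0$. Suppose that $(\Pi g^*,\Pi h^*)$ is
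the only pair in $\overline{\conv}\,\Pi\cG\times\overline{\conv}\,\Pi\cH$ whose sum
is $\Pi F$. Then the output of Algorithm~\ref{alg:acc} satisfies
$\|\hat F-P_{\cG+\cH}(F)\|\to0$ as $n\to\infty$.
\end{theorem}

The uniqueness hypothesis always holds for closed subspaces, since then
$\Pi\cG\cap\Pi\cH=\{0\}$. Theorem~\ref{thm:conv} is thus a nonlinear counterpart of
\cite[Theorem~1(1)]{wcl}. To obtain a rate we need an angle.

\begin{definition}[Angle at a pair of models]\label{def}
Consider the convex cones
\begin{align*}
C_\cG&=\{\lambda\,\Pi(z-g^*):\lambda\ge0,\ z\in\conv\cG\},\\
C_\cH&=\{\lambda\,\Pi(z-h^*):\lambda\ge0,\ z\in\conv\cH\}.
\end{align*}
We let $c_*$ be the least $c\ge0$ such that $-\ip uv\le c\|u\|\|v\|$ for all
$u\in C_\cG$ and $v\in C_\cH$.
\end{definition}

For closed subspaces $c_*=c(\cG,\cH)$. In general $c_*$ is at most the cosine of
the minimum angle between $\spn\Pi\cG$ and $\spn\Pi\cH$, and it can be much
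smaller.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg:main} with a parameter
$c\in(0,1)$ such that $c\ge c_*$.
\begin{enumerate}[label=(\arabic*)]
\item In both settings,
\begin{equation}\label{eq:main}
\|\hat F-F^\star\|\le\min\Big\{\|F^\star\|,\
\frac{16\,\sigma^{\nu}}{s}\|F^\star\|+\frac{70\,\delta}{s^3}\Big\}.
\end{equation}
\item In particular, if $\delta=0$ and $\|F\|=1$, then
\[
\|\hat F-P_{\cG+\cH}(F)\|\le\frac{16}{\sqrt{1-c^2}}\times
\begin{cases}
c^{2n-1}&\text{in setting (A) with }N=2n,\\[2pt]
\big(\frac{c^2}{2-c^2}\big)^{n}&\text{in setting (B) with }N=n.
\end{cases}
\]
\item Suppose that $\sup_{x\in X}|f(x)|\le M\|f\|$ for all $f\in\cF$ and that $F$
is $L$-Lipschitz on $X$. If the trajectories $x_k$ of $F$ and $\hat x_k$ of
$\hat F$ start at the same point and stay in $X$, then
\[
|\hat x_k-x_k|\le M\big(\|F-F^\star\|+\|F^\star-\hat F\|\big)\sum_{j=0}^{k-1}L^j .
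\]
\end{enumerate}
\end{theorem}

Part (3) is the usual Gr\"onwall argument, and it transfers the rate to
predictions. Knowledge of the angle is not needed for the exponential rate. Write
$\sigma(c)$ for the value of $\sigma$ that belongs to $c$.

\begin{corollary}[Unknown angle]\label{cor}
In each setting there is a deterministic method, given only $F$, the learners and
$N$, with the following property. Whenever Assumption~\ref{ass} holds with
$\delta=0$ and $c_*<1$, its output $\hat F_N$ satisfies
\[
\limsup_{N\to\infty}\|\hat F_N-P_{\cG+\cH}(F)\|^{1/N}\le\sigma(c_*).
\]
\end{corollary}

\subsection{Limits of acceleration}
The next theorem allows arbitrary queries, an adaptive order of calls and
unlimited computation. It holds even when the angle condition is imposed on the
whole spans.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\cF$ be infinite-dimensional, $0<c<1$ and $\nu\ge1$. In setting (B), fix a
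closed subspace $\cG$ of infinite dimension and codimension, which the method may
know. For every deterministic non-intrusive method with budget $N$ there is an
instance with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $0\in\cG\cap\cH$ and $0\ne F\in\cG+\cH$. The class $\cH$ is finite, and in
setting (A) so is $\cG$.
\item $|\ip uv|\le c\|u\|\|v\|$ for all $u\in\spn\cG$ and $v\in\spn\cH$.
\item The output satisfies
$\displaystyle\|\hat F-F\|\ge\min\Big\{1,\frac{\sigma^\nu}{11\,s}\Big\}\|F\|$.
\end{enumerate}
\end{theorem}

Let $\mathcal E_N(c)$ be the minimax value of $\|\hat F-F^\star\|/\|F^\star\|$ for
deterministic methods over instances with $\delta=0$ and $c_*\le c$.
Theorems~\ref{thm:rate} and~\ref{thm:lower} together give
\[
\min\Big\{1,\frac{\sigma^\nu}{11\,s}\Big\}\le\mathcal E_N(c)\le
\min\Big\{1,\frac{16\,\sigma^\nu}{s}\Big\}.
\]
The optimal factor per sweep therefore depends on how many classes are linear.
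\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Classes & Optimal factor per sweep & Source\\ \hline
two linear & $(1-s)/(1+s)$ & \cite{kja,fg,han}\\
one linear, one arbitrary & $c^2/(2-c^2)$ & Theorems~\ref{thm:rate} and~\ref{thm:lower}\\
two arbitrary & $c^2$ & Theorems~\ref{thm:rate} and~\ref{thm:lower}\\ \hline
\end{tabular}
\end{center}

\section{Examples}\label{sec:ex}

\subsection{Reaction-diffusion equation}
In Section~\ref{sec:rd}, let the nodal values be independent and identically
distributed with variance $\tau\in(0,\infty)$, and let $\cF$ be the corresponding
$L^2$ space. The stencil $\Delta=u_{j-1}-2u_j+u_{j+1}$ has $\|\Delta\|^2=6\tau$. Its
projection onto the functions of $u_j$ is $-2(u_j-\mathbb Eu_j)$, whose squared
norm is $4\tau$. Hence $c_*^2\le2/3$ for every class $\cH$ of functions of $u_j$
and every reference pair, and we may take $\sigma=1/2$ in setting (B). Let $\cH$
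be compact and contain $0$, for instance the ReLU networks of a fixed architecture
with parameters in a cube $[-r,r]^p$. Taking the infimum over reference pairs
in~\eqref{eq:main} gives, after $n$ network fits,
\[
\|\hat F-F^\star\|\le28\cdot2^{-n}\|F\|+364\operatorname{dist}(F^\star,\cG+\cH).
\]
With the same angle, \eqref{eq:source} gives the factor $2/3$ per sweep, and only
for linear $\cH$.

\subsection{Classes with the same span}
Let $\cG=\{0,1\}^d$, let $\cH=O\cG$ for an orthogonal matrix $O$, and let
$h^*=Og^*$. Then $C_\cG$ is an orthant and $C_\cH=OC_\cG$. Vectors in one orthant
have nonnegative inner products, so $c_*\le\|O-I\|$. Theorem~\ref{thm:rate} applies
when $\|O-I\|<1$, although each class spans all of $\mathbb R^d$.

\subsection{Discussion}
When $F^\star\notin\cG+\cH$, no deterministic method with a fixed budget can
guarantee a nearly best combined model in an infinite-dimensional space. Let
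$\phi_1,\phi_2$ be orthonormal, and run the method on $F=\phi_1+\phi_2$ with the
classes $\{0,2\phi_1\}$ and $\{0,2\phi_2\}$. Choose unit vectors $\psi_1,\psi_2$
with $\ip{\psi_1}{\psi_2}=-c$ that are orthogonal to $\phi_1$, $\phi_2$ and all
queries. Add $\phi_i+\psi_i$ to the $i$-th class. Every answer remains a nearest
point, and the spans meet at cosine $c$. The error is $\sqrt2$, while the best
error is $\sqrt{2(1-c)}$. The coefficient of $\delta$ in a bound such
as~\eqref{eq:main} must therefore be at least $(1-c)^{-1/2}$. We do not claim that
$70/s^3$ is sharp.

There are other limitations. Like~\cite{wcl}, we model training as exact
minimization, which is an idealization for neural networks. The lower bound
concerns deterministic methods and uses a dimension that grows with the budget.
Our angle condition involves convex hulls, so it does not contain the secant
condition of~\cite{hb}. Finally, if both classes are known to be linear, the
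polynomial methods cited above are faster.

\section{Conclusion}\label{sec:conc}
The rate $c^{2n-1}$ for non-intrusive model combination does not depend on
linearity. With interlaced averaging it holds for arbitrary hypothesis classes,
and in that generality it cannot be improved. One linear class lowers the optimal
factor per sweep to $c^2/(2-c^2)$. The exact rates for randomized methods and for
three or more classes are natural next questions.

\appendix
\section{Proofs}

We use two elementary facts throughout. If $y$ is a nearest point of a set $S$ to
$f$ and $y^*\in S$, then expanding $\|f-y\|^2\le\|f-y^*\|^2$ gives
\begin{equation}\label{eq:near}
\|y-y^*\|^2\le2\ip{y-y^*}{f-y^*}.
\end{equation}
If $0<\rho<1$ and $m=\lfloor1/(1-\rho)\rfloor$, then
\begin{equation}\label{eq:floor}
m\ge\frac1{2(1-\rho)},\qquad\rho^{m-1}\ge\eu^{-1}.
\end{equation}
The second inequality follows from $m-1\le\rho/(1-\rho)$ and
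$\log(1/\rho)\le(1-\rho)/\rho$.

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{lemma}[Reduction]\label{lem:red}
It suffices to prove Theorem~\ref{thm:conv} and Theorem~\ref{thm:rate}(1) when
$\cW=\{0\}$ and $\cF=\cZ$, so that $F=F^\star$. For Algorithm~\ref{alg:main} it
suffices to prove the second bound in~\eqref{eq:main} for $y+y'$.
\end{lemma}
\begin{proof}
By~\eqref{eq:pyth}, the last line of Algorithm~\ref{alg:main} selects whichever of
$y+y'$ and $0$ is closer to $F^\star$. This proves the second claim, and we omit
that line from now on.

The sum $\cG=\Pi\cG+\cW$ is orthogonal. So if $g$ is a nearest point of $\cG$ to
$f$, then $P_\cW g=P_\cW f$, and $\Pi g$ is a nearest point of $\Pi\cG$ to $\Pi f$.
The same holds for $\cH$. All other operations in the algorithms are linear
combinations with fixed coefficients. Hence $\Pi$ maps a run for $(F,\cG,\cH)$ to a
run for $(\Pi F,\Pi\cG,\Pi\cH)$, with some choice of nearest point at each call.
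The proofs below allow any such choices.

In both algorithms the last call fits the residual of the other returned model.
Thus $P_\cW\hat F=P_\cW F$, and $\hat F-F^\star=\Pi\hat F-\Pi F$. Finally, applying
$\Pi$ preserves $c_*$ and increases neither $\delta$ nor $\|F^\star\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
After the reduction, $F=g^*+h^*$. In $\cF\times\cF$ put $y^*=(g^*,h^*)$,
$v_k=(g_k,h_k)-y^*$ and $A(u,v)=u+v$. The residual $r_k=F-g_k-h_k=-Av_k$ satisfies
$\|r_k\|^2\le2\|v_k\|^2$. Adding \eqref{eq:near} for the two learners gives
$2\ip{f_k}{r_k}\le-\|v_k\|^2-2\ip{y^*}{v_k}$. Therefore
\[
\|f_{k+1}\|^2-\|f_k\|^2=\tfrac12\ip{f_k}{r_k}+\tfrac1{16}\|r_k\|^2
\le-\tfrac18\|v_k\|^2-\tfrac12\ip{y^*}{v_k}.
\]
Let $\bar v_n=\frac1n\sum_{k<n}v_k$, so that $f_n=-\frac n4A\bar v_n$. Sum over
$k<n$, multiply by $8/n$ and use convexity of the squared norm. This gives
\begin{equation}\label{eq:uz}
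\tfrac n2\|A\bar v_n\|^2+\|\bar v_n\|^2\le-4\ip{y^*}{\bar v_n}.
\end{equation}
Hence $\|\bar v_n\|\le4\|y^*\|$ and $A\bar v_n\to0$. Every weak cluster point $v$ of
$(\bar v_n)$ satisfies $Av=0$ and
$y^*+v\in\overline{\conv}\,\cG\times\overline{\conv}\,\cH$, so $v=0$ by hypothesis.
Thus $\bar v_n\to0$ weakly, and then in norm by~\eqref{eq:uz}.

Let $\bar g=\frac1n\sum_{k<n}g_k$. By~\eqref{eq:near},
$\|\hat h-h^*\|\le2\|F-\bar g-h^*\|=2\|g^*-\bar g\|$. Comparing $\hat g$ with $g^*$
now gives $\|F-\hat g-\hat h\|\le\|h^*-\hat h\|\le2\|\bar v_n\|\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
We work under the reduction of Lemma~\ref{lem:red}. Let $(y_k^*,C_k)$ be
$(g^*,C_\cG)$ when $S_k$ is the class $\cG$, and $(h^*,C_\cH)$ when it is the class
$\cH$. Let $B$ be the linear part of $R$. Thus $B=-I$ in setting (A) and
$B=\omega P_\cG-\sigma I$ in setting (B). In both cases $B$ is self-adjoint, so
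\[
Q(u,v)=\sigma\|u\|^2+\sigma\|v\|^2-2\ip u{Bv}
\]
is symmetric in $u$ and $v$.

\begin{lemma}\label{lem:geo}
The following hold in both settings.
\begin{enumerate}[label=(\roman*)]
\item For $u\in C_k$ and $v\in C_{k-1}$ we have $\ip u{Bv}\le\sigma\|u\|\|v\|$, and
hence $Q(u,v)\ge0$.
\item $R(z)-y_k^*=B(z-y_{k-1}^*)+\zeta$ for all $z$ and $k$, where
$\|\zeta\|\le\omega\delta$.
\item $Q(y_0^*,\sigma y_{-1}^*)\le\sigma\omega^2(\|F\|+\delta)^2$, and
$\|y_k^*\|\le(\|F\|+\delta)/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In setting (A) this is Definition~\ref{def}. In setting (B) we have
$C_\cG=\cG$. Pairing $v\in C_\cH$ with $-P_\cG v\in C_\cG$ gives
$\|P_\cG v\|\le c\|v\|$. If $u,v\in C_\cH$ are unit vectors, then $u+v\in C_\cH$,
so
\[
4\ip{P_\cG u}{P_\cG v}\le\|P_\cG(u+v)\|^2\le2c^2(1+\ip uv).
\]
Since $\omega c^2=2\sigma$, we obtain
$\ip u{Bv}=\omega\ip{P_\cG u}{P_\cG v}-\sigma\ip uv\le\sigma$.

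(ii) Take $\zeta=F-g^*-h^*$ in setting (A) and
$\zeta=\omega(I-P_\cG)(F-g^*-h^*)$ in setting (B).

(iii) Note that $\|g^*+h^*\|\le\|F\|+\delta$. In setting (A),
\[
Q(g^*,\sigma h^*)=\sigma\big(\|g^*\|^2+\sigma^2\|h^*\|^2+2\ip{g^*}{h^*}\big)
\le\sigma\|g^*+h^*\|^2.
\]
In setting (B) put $r=\|(I-P_\cG)h^*\|$, which is at most both $\|h^*\|$ and
$\|g^*+h^*\|$. Then
\[
Q(h^*,\sigma h^*)=\sigma\big(2\omega r^2-(1-\sigma^2)\|h^*\|^2\big)
\le\sigma(2\omega-1+\sigma^2)r^2=\sigma\omega^2r^2 .
\]
Finally, $-g^*\in C_\cG$ and $-h^*\in C_\cH$ because both classes contain $0$. So
\[
\|g^*+h^*\|^2\ge\|g^*\|^2+\|h^*\|^2-2c\|g^*\|\|h^*\|
\ge s^2\max\{\|g^*\|^2,\|h^*\|^2\}.\qedhere
\]
\end{proof}

For the next two lemmas assume $K\ge2\ell-1$. Put
$k_0=\min\mathcal I=K-2\ell+2$ and $\lambda_k=t_k(d_k-\sigma t_k)$.

\begin{lemma}[Weights]\label{lem:w}
For $1\le k\le K$ we have $d_k>0$, $t_k>0$ and $w_k\le\sigma^{-k}$. Moreover
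$\lambda_k=0$ for $k\notin\mathcal I$, and
$\lambda_k\ge\frac\sigma4(1-\sigma^2)^2\sigma^{-2k_0}$ for $k\in\mathcal I$.
\end{lemma}
\begin{proof}
We have $d_1=1-\sigma^2>0$. Suppose that $d_k>0$, so that $t_k>0$. A full step
gives $w_k=w_{k-1}/\sigma$, and then $d_{k+1}=(1-\sigma^2)w_k>0$. A half step
either is the first step or follows a full step, so $\sigma w_{k-1}=w_{k-2}$ and
$d_{k+1}=t_k>0$. In both cases $w_{k-2}<w_k\le w_{k-1}/\sigma$. This proves the
first assertions.

Clearly $\lambda_k=0$ for a full step. For $k\in\mathcal I$ we have
$\lambda_k=d_k^2/(4\sigma)$ and $d_k=(1-\sigma^2)w_{k-1}$. The weights increase
along each parity, and all steps before $k_0$ are full. Hence
$w_{k-1}\ge w_{k_0-1}=\sigma^{1-k_0}$.
\end{proof}

\begin{lemma}[Potential]\label{lem:pot}
With $v_k=y_k-y_k^*$,
\[
\Big(\sigma\sum_{k=1}^K\lambda_k\|v_k\|^2\Big)^{1/2}\le
\omega\Big(\sigma(\|F\|+\delta)+2\delta\sum_{j=0}^{K-1}\sigma^{-j}\Big).
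\]
\end{lemma}
\begin{proof}
Put $u_k=w_k(z_k-y_k^*)$ and $\Psi_k=Q(u_k,u_{k-1})$. By Lemma~\ref{lem:w},
$z_k\in\conv S_k$. Thus $u_k\in C_k$ and $\Psi_k\ge0$. The recursion and
Lemma~\ref{lem:geo}(ii) give
\[
u_k=u_{k-2}+t_kv_k,\qquad
d_k(f_k-y_k^*)=Bu_{k-1}-\sigma u_{k-2}+w_{k-1}\zeta .
\]
By symmetry $\Psi_{k-1}=Q(u_{k-2},u_{k-1})$. Using \eqref{eq:near} in the last
line, we find
\begin{align}
\Psi_k-\Psi_{k-1}
&=\sigma t_k^2\|v_k\|^2+2t_k\ip{v_k}{\sigma u_{k-2}-Bu_{k-1}}\notag\\
&=\sigma t_k^2\|v_k\|^2-2t_kd_k\ip{v_k}{f_k-y_k^*}+2t_kw_{k-1}\ip{v_k}{\zeta}\notag\\
&\le-\lambda_k\|v_k\|^2+2\omega\delta\,w_{k-1}t_k\|v_k\|.\label{eq:step}
\end{align}
To bound the last term we use the convexity of $C_k$. For $0<\theta<1$,
\begin{align*}
0&\le Q\big(\theta u_k+(1-\theta)u_{k-2},\,u_{k-1}\big)\\
&=\theta\Psi_k+(1-\theta)\Psi_{k-1}-\theta(1-\theta)\,\sigma t_k^2\|v_k\|^2 .
\end{align*}
Dividing by $\theta(1-\theta)$ and taking the infimum over $\theta$ gives
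$\sqrt\sigma\,t_k\|v_k\|\le\sqrt{\Psi_k}+\sqrt{\Psi_{k-1}}$.

Now let $\Theta_k=\Psi_k+\sum_{j=1}^k\lambda_j\|v_j\|^2$, so that
$\Theta_k\ge\Psi_k\ge0$. By~\eqref{eq:step},
\[
\Theta_k-\Theta_{k-1}\le\frac{2\omega\delta\,w_{k-1}}{\sqrt\sigma}
\big(\sqrt{\Theta_k}+\sqrt{\Theta_{k-1}}\big).
\]
Hence $\sqrt{\sigma\Theta_k}\le\sqrt{\sigma\Theta_{k-1}}+2\omega\delta\,w_{k-1}$.
Since $u_0=-y_0^*$ and $u_{-1}=-\sigma y_{-1}^*$, Lemma~\ref{lem:geo}(iii) gives
$\sqrt{\sigma\Theta_0}\le\sigma\omega(\|F\|+\delta)$. Sum over $k$, and use
$w_j\le\sigma^{-j}$ and $\Psi_K\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(1) We first show that
\begin{equation}\label{eq:zt}
\sigma\|\tilde z-y_K^*\|\le\frac{\sqrt8\,\eu}{s}
\Big(\sigma^{K+1}\|F\|+\frac{2\delta}{1-\sigma}\Big).
\end{equation}
If $K\le2\ell-2$, then $\tilde z=0$, and $\eu\,\sigma^K\ge1$ by~\eqref{eq:floor}
with $\rho=\sigma^2$. In this case \eqref{eq:zt} follows from
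Lemma~\ref{lem:geo}(iii).

Otherwise, all indices in $\mathcal I$ have the parity of $K$. Lemma~\ref{lem:w}
and \eqref{eq:floor} give
\[
\sigma^2\|\tilde z-y_K^*\|^2\le\frac{\sigma^2}\ell\sum_{k\in\mathcal I}\|v_k\|^2
\le\frac{8\sigma^{2k_0}}{1-\sigma^2}\,\sigma\sum_{k=1}^K\lambda_k\|v_k\|^2,
\qquad\sigma^{k_0}\le\eu\,\sigma^K .
\]
Apply Lemma~\ref{lem:pot} and the identity in~\eqref{eq:par}. Since
$\sigma^{K+1}+2\sum_{i=1}^K\sigma^i\le2/(1-\sigma)$, we obtain~\eqref{eq:zt}.

Let $v=y-y_{K+1}^*\in C_{K+1}$, and note that $\tilde z-y_K^*\in C_K$. By
\eqref{eq:near} and Lemma~\ref{lem:geo}(i),(ii),
\[
\|v\|^2\le2\ip v{B(\tilde z-y_K^*)+\zeta}
\le2\|v\|\big(\sigma\|\tilde z-y_K^*\|+\omega\delta\big).
\]
The last learner fits $F-y$ at least as well as the reference model in its class
does. Since $\omega\le2$, it follows that
\[
\|F-y-y'\|\le\|v\|+\delta\le2\sigma\|\tilde z-y_K^*\|+5\delta .
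\]
Insert \eqref{eq:zt} and use $K+1=\nu$, $2\sqrt8\,\eu<16$ and
$2/(1-\sigma)\le4/s^2$. The result is at most
$16\sigma^\nu\|F\|/s+69\,\delta/s^3$.

(2) This is (1) with $\delta=0$ and $\|F^\star\|\le\|F\|=1$.

(3) We have
\begin{align*}
|\hat x_{k+1}-x_{k+1}|&\le|\hat F(\hat x_k)-F(\hat x_k)|+|F(\hat x_k)-F(x_k)|\\
&\le M\|\hat F-F\|+L|\hat x_k-x_k|,
\end{align*}
and the claim follows by induction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
Algorithm~\ref{alg:main} can be restarted from any pair $(g,h)$ by applying it to
$F-g-h$, $\cG-g$ and $\cH-h$. The translated learners are available, since
$P_{\cG-g}(f)=P_\cG(f+g)-g$. The space $\cZ$, the cones and $\delta$ do not change.
No run increases the current error $E=\|F^\star-g-h\|$. By
Theorem~\ref{thm:rate}, a run with parameter $\gamma\ge c_*$ and budget $m\ge2$
multiplies $E$ by at most
\[
q(\gamma,m)=16\,\sigma(\gamma)^{m-1}/\sqrt{1-\gamma^2},
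\]
which is increasing in $\gamma$.

Let $J=\lfloor N^{1/5}\rfloor-1$, and return $(0,0)$ if $J<2$. For large $N$ we have
$1-1/J\ge c_*$ and $q(1-1/J,J^2)\le1/2$. Call a run with parameter $1-1/J$ and
budget $J^2$ a \emph{probe}. The distance $\hat E$ by which a probe moves the
combined model is observable, and it satisfies $E/2\le\hat E\le3E/2$. The pair
returned by a probe is discarded.

Start with $\gamma=1/J$ and perform $J^2$ successive runs with budget $J^3$,
probing before and after each. Declare a run successful if
\[
\hat E_{\rm after}\le3\,q(\gamma,J^3)\,\hat E_{\rm before}.
\]
After an unsuccessful run, replace $\gamma$ by $\min\{\gamma+1/J,\,1-1/J\}$. The
total cost is at most $J^2(J^3+2J^2)\le N$.

Let $\gamma_J$ be the least positive multiple of $1/J$ that is at least $c_*$. Every
run with parameter $\gamma_J$ is successful. So $\gamma$ never exceeds $\gamma_J$,
and at most $J$ runs are unsuccessful. A successful run multiplies $E$ by at most
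$9q(\gamma_J,J^3)$, which is below $1$ for large $J$. The final error is therefore
at most $(9q(\gamma_J,J^3))^{J^2-J}\|F^\star\|$. Take $N$-th roots and use
$\gamma_J\to c_*$ and $N/J^5\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:gram}
Let $0<\sigma<1$. Define square matrices of any finite size by
$D=\operatorname{diag}(\sigma^2,\sigma^4,\dots)$, $\Gamma_{jj}=\sigma^{2j}$, and
$\Gamma_{jk}=\frac12\sigma^{2\max\{j,k\}}$ for $j\ne k$. Then
\[
\frac{D}{1+\sigma}\preceq\Gamma\preceq\frac{D}{1-\sigma}.
\]
\end{lemma}
\begin{proof}
We have $D^{-1/2}\Gamma D^{-1/2}=\frac12(I+T)$ with $T_{jk}=\sigma^{|j-k|}$. The
Toeplitz matrix $T$ has the Poisson kernel
$(1-\sigma^2)/|1-\sigma\eu^{i\theta}|^2$ as its symbol. Its eigenvalues therefore
lie between $\frac{1-\sigma}{1+\sigma}$ and $\frac{1+\sigma}{1-\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
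Let $m=\lfloor1/(1-\sigma)\rfloor$, and take $\Gamma$ and $D$ of size $m+N+1$. We
first construct instances in which a pair has a large error unless it uses one of
certain \emph{hidden} models. We then position the instance so that the method
cannot return a hidden model.

\medskip\noindent\emph{Step 1: the instance in setting (A).}
Let the vectors $q_j$ have Gram matrix $\Gamma$. Put
\[
\alpha=\frac2m\sum_{j\le m,\ j\text{ odd}}q_j,\qquad
\beta=\frac2m\sum_{j\le m,\ j\text{ even}}q_j .
\]
Embed two orthogonal copies of their space in $\cF$, and define $a=(\alpha,\beta)$,
$b=(\beta,\alpha)$ and $p_k=(q_{m+k},q_{m+k})$ for $1\le k\le N+1$. Then
\begin{equation}\label{eq:half}
\ip a{p_k}=\ip b{p_k}=\ip{p_j}{p_k}=\tfrac12\|p_k\|^2\qquad(j<k).
\end{equation}
For a partition $\{1,\dots,N\}=\Lambda\cup\Lambda'$, to be chosen in Step 3, let
\begin{gather*}
F=b-a,\qquad\cG=\{0,-a\}\cup\{p_k-a:k\in\Lambda\},\\
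\cH=\{0,b\}\cup\{b-p_k:k\in\Lambda'\}.
\end{gather*}
The hidden models are $-a$ and $b$. Their sum is $F$, and $F\neq0$ because the $q_j$
are linearly independent. This gives (1).

Let $u\in\spn\cG$ and $v\in\spn\cH$ be unit vectors. In each of the two copies, $u$
and $v$ are combinations of disjoint sets of the $q_j$. So the coefficient vectors
of $u+v$ and $u-v$ have the same $D$-norm. Lemma~\ref{lem:gram} gives
$(1-\sigma)\|u\pm v\|^2\le(1+\sigma)\|u\mp v\|^2$, that is,
$|\ip uv|\le\sigma=c$. This is (2).

The differences $q_1-q_2,\ q_3-q_4,\dots$ among the first $m$ vectors, together
with $q_m$ if $m$ is odd, are mutually orthogonal and have norm at most $\sigma$.
Hence
\[
\|F\|^2=2\|\alpha-\beta\|^2\le8\sigma^2/m .
\]
Also $\|a\|^2=\|b\|^2\ge\frac12\|\alpha+\beta\|^2\ge\sigma^{2m}$, since
$\Gamma_{jk}\ge\frac12\sigma^{2m}$ for $j,k\le m$.

A pair of non-hidden models has residual $F$, $b-p_k$, $p_k-a$, or $\pm(p_j-p_k)$
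with $j<k\le N$. By~\eqref{eq:half} the last three have norms $\|b\|$, $\|a\|$ and
$\|p_j\|$, all at least $\sigma^{m+N-1}$. By \eqref{eq:floor} and $1-c\le s^2$,
\[
\frac{\sigma^{m+N-1}}{\|F\|}\ge\sqrt{\frac m8}\,\sigma^{m-1}\sigma^{N-1}
\ge\frac{\sigma^{N-1}}{4\eu\,s}\ge\frac{\sigma^\nu}{11\,s}.
\]
So (3) holds for every such pair.

\medskip\noindent\emph{Step 2: the instance in setting (B).}
Write $v=v'+v''$ with $v'\in\cG$ and $v''\in\cG^\perp$. By Lemma~\ref{lem:gram} we
can choose $q_j'\in\cG$ with Gram matrix $\Gamma-D/(1+\sigma)$ and
$q_j''\in\cG^\perp$ with Gram matrix $D/(1+\sigma)$. Then the $q_j=q_j'+q_j''$ have
Gram matrix $\Gamma$. Put $a=\frac1m\sum_{j\le m}q_j$, $p_k=q_{m+k}$, and
\[
F=-a'',\qquad\cH=\{0,-a\}\cup\{p_k-a:1\le k\le N\}.
\]
The identities \eqref{eq:half} not involving $b$ still hold. The hidden model is
$-a$, and $0\ne F=a'+(-a)\in\cG+\cH$, which gives (1). For $v\in\spn\cH$,
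Lemma~\ref{lem:gram} gives
$\|v''\|^2\ge\frac{1-\sigma}{1+\sigma}\|v\|^2=s^2\|v\|^2$, which is (2).

The $q_j''$ are orthogonal, so $\|F\|^2\le\sigma^2/(m(1+\sigma))$. A pair with
$\hat h=0$ has error at least $\|F\|$. A pair with $\hat h=p_k-a$ has error at
least $\|p_k''\|\ge\sigma^{m+N}/\sqrt{1+\sigma}$. By \eqref{eq:floor}
and~\eqref{eq:par},
\[
\frac{\|p_k''\|}{\|F\|}\ge\sqrt m\,\sigma^{m-1}\sigma^N\ge\frac{\sigma^\nu}{2\eu\,s}.
\]
So (3) holds whenever $\hat h$ is not hidden.

\medskip\noindent\emph{Step 3: hiding the solution.}
We may assume that the method makes exactly $N$ counted calls. Give the model $0$
index $0$, the models $p_k-a$ and $b-p_k=F-(p_k-a)$ index $k$, and the hidden models
index $\infty$. The learners will return the nearest model of least index.

Let $T_j$ be the span of $p_j,\dots,p_{N+1}$ in setting (A), and the span of their
components in $\cG$ and $\cG^\perp$ in setting (B). Then $T_j$ is orthogonal to $F$
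and to $p_k-a$ for all $k<j$. This follows from \eqref{eq:half} and, in setting (B),
from the orthogonality of the $q_i''$.

We give $F$ to the method and arrange inductively that its $k$-th query $f_k$ is
orthogonal to $T_k$. Suppose that this holds for $k<j$ and that the method asks
$f_j$. Let $Z_j$ be the span of $F$ and of the vectors $p_k-a$ and $f_k$ for $k<j$.
In setting (B), enlarge it by the components of these vectors in $\cG$ and
$\cG^\perp$. The spaces $Z_j$ and $T_j$ are finite-dimensional and orthogonal to
each other. Since $\cF$ is infinite-dimensional, there is an orthogonal map that
fixes $Z_j$ pointwise and sends $T_j$ into $f_j^\perp$. In setting (B) we choose it
separately in $\cG$ and in $\cG^\perp$, so that it commutes with $P_\cG$.

Apply this map to the whole construction. It preserves inner products and fixes
$F$, the earlier queries and all models of index below $j$. The relations
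$f_k\perp T_k$ now hold for all $k\le j$. In setting (A), put $j$ in $\Lambda$ if
the call is to $P_\cG$, and in $\Lambda'$ otherwise. In both settings the class
called now contains a model of index $j$. Answer with the nearest among its models
of index at most $j$, breaking ties by least index.

These answers are correct for the final instance. Indeed, for $k\ge j$, the
relation $f_j\perp p_k$ and \eqref{eq:half} give
\[
\|f_j-(p_k-a)\|=\|f_j+a\|,\qquad\|f_j-(b-p_k)\|=\|f_j-b\|,
\]
where the second identity concerns setting (A) only. So in the class called, every
model of index above $j$, including the hidden one, is exactly as far from $f_j$ as
the model of index $j$.

When the method returns $(\hat g,\hat h)$, apply one more such map, fixing $Z_{N+1}$
and making $T_{N+1}$ orthogonal to both outputs. This leaves all queries and answers
unchanged. By~\eqref{eq:half} the hidden models are not orthogonal to $p_{N+1}$, so
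neither output is hidden. Steps 1 and 2 now give (3).
\end{proof}

\end{document}
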